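# Minimax Regret of Finite-Action Linear Contextual Bandits with Knapsacks at Every Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits with knapsacks with $A$ actions per round, $d$ features, $m$ resources of budget $B$, and horizon $T$. Existing regret bounds contain the factor $(1+\mathrm{OPT}/B)\sqrt T$. For general context distributions, they also grow linearly in $d$ or polynomially in $A$. We give a polynomial-time algorithm, sealed weighted pricing (SWP), with expected regret
$$\widetilde O\Big(\sqrt{d\log A\cdot \mathrm{OPT}}+\mathrm{OPT}\sqrt{d\log A/B}\Big),$$
where $T$ and $m$ enter only through logarithms. It knows neither $\mathrm{OPT}$ nor the context distribution, and it allows arbitrary correlation among rewards and consumptions. We prove a matching lower bound for $2\le A\le 2^d$. Thus, for polynomially many actions, a budget nearly linear in $d$ is necessary and sufficient for learning. SWP combines influence-capped regression with a schedule that hides each observation until a randomly assigned dyadic block ends. The upper bound extends to kernel models.

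## I. Introduction

In contextual bandits with knapsacks, each action earns a reward and consumes limited resources. Supplies are often far smaller than the number of opportunities, as when an advertiser can pay for a few thousand clicks among millions of impressions. Without contexts, this regime is understood. With $A$ arms, the optimal regret is $\widetilde\Theta(\sqrt{A\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{A/B})$ [2].

For linear contextual models, Agrawal and Devanur [3] proved $\widetilde O((1+\mathrm{OPT}/B)d\sqrt T)$ when $B\gtrsim dT^{3/4}$, and asked about smaller budgets. Later work reached budgets of order $\sqrt T$ [6], [10]. Li and Stoltz [5] asked whether the rate $(\mathrm{OPT}/B)\sqrt T$ and these budget conditions are optimal. They noted the absence of matching bounds for given $T$, $B$ and $\mathrm{OPT}$.

Our starting point is the work of Ni and Lai [1] on conditional value-at-risk (CVaR) learning from corrupted preferences. They cap the self-normalized influence of every observation. They then sum confidence widths against a risk envelope that can reach $1/\alpha$ but has mean one. Using the mean instead of the maximum turns $\sqrt T/\alpha$ into $\sqrt{T/\alpha}$. A budget has the same structure with $\alpha=B/T$: consumption divided by $\alpha$ can reach $1/\alpha$, but its average is at most one.

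This observation addresses the horizon, but the dimension presents a second obstacle. The rate $\sqrt{d\log A}$ relies on a design that is independent of the noise [13], [14]. Adaptive designs can inflate the error by $\sqrt d$ [15]. In a primal–dual method, prices carry past feedback into every decision and destroy this independence.

**Our contribution:** We prove that the minimax regret is, up to logarithmic factors,
$$\min\Big\{\mathrm{OPT},\ \underbrace{\sqrt{d\log A\cdot\mathrm{OPT}}}_{\text{learning rewards}}+\underbrace{\mathrm{OPT}\sqrt{d\log A/B}}_{\text{learning consumption}}\Big\}.$$
To restore independence, SWP seals observations in dyadic blocks and acts on pessimistic estimates from finished blocks. An exploration bonus, which uses no sealed outcome, repays the cost of this pessimism for all $m$ resources at once.

The result recovers the bound of [2] when $d=A$, which a bound linear in $d$ cannot do. To our knowledge, it is new even for $B=\Theta(T)$. There it gives $\widetilde O(\sqrt{dT\log A})$ with no condition on the context distribution.

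**Related work:** For *linear knapsack models*, a reduction in [7] gives a bound of the same form as [3]. Regression-oracle methods [8], [9] give a factor $\sqrt{AdT}$. A $\sqrt d$ dependence is obtained in [11] under a non-degeneracy assumption on contexts, and [12] treats sparse corrupted models with proportional budgets. All these bounds grow polynomially with $T$. Some of this literature, including [6], allows signed costs, which we do not. For *arbitrary policy classes*, regret $\Omega(\mathrm{OPT})$ is unavoidable when $\mathrm{OPT}\le B\le\sqrt{AT}/2$ [4]. Our result shows that linear structure removes this barrier.

Several *techniques* are borrowed. The influence cap in [1] comes from [16], [17], and its combination with variance weights follows [18]. Feedback-free exploration of stochastic contexts appears in [19]. Cancelling a comparator's estimation error with a bonus goes back to Exp3.P [20]. Multiplicative prices are standard [2], and we use the update of [21]. Dyadic covers are familiar from adaptive regret [22]. The new steps are the sealing schedule and the price-share bonus, analyzed in Lemmas V.2 and V.3.

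**Outline:** Sections II and III give the tools and the model, and Section IV presents SWP. Sections V and VI state the upper and lower bounds. Section VII treats kernels, and Section VIII concludes. Proofs are in the appendices.

## II. Preliminaries

Write $[n]=\{1,\dots,n\}$ and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. The notation $\widetilde O$ hides powers of $\log(mTS)$, where $S$ is the norm bound below.

### A. Elliptical Potential

If $\Sigma_1\succ0$ and $\Sigma_{s+1}=\Sigma_s+w_sx_sx_s^\top$ with $w_s\ge0$, then [23, Lemma 11]
$$\sum_{s=1}^n\min\{1,w_s\|x_s\|^2_{\Sigma_s^{-1}}\}\le2\log\det(\Sigma_1^{-1}\Sigma_{n+1}).\tag{1}$$

### B. Concentration

Let $\xi_s$ be independent and centered, with $|\xi_s|\le1/\gamma$ and $\sum_s\mathbb E\xi_s^2\le1$. Since $\exp(u)\le1+u+u^2$ on $[-1,1]$, we have $\mathbb E\exp(\pm\gamma\sum_s\xi_s)\le\exp(\gamma^2)$. Hence
$$\mathbb P\Big(\Big|\sum_s\xi_s\Big|>2\gamma\Big)\le2\exp(-\gamma^2).\tag{2}$$

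## III. Model and Problem Formulation

### A. Contexts and Outcomes

In round $t\in[T]$, where $T\ge2$, the learner sees a set $X_t$ of at most $A$ vectors in the unit ball of $\mathbb R^d$. It chooses $x_t\in X_t\cup\{0\}$ and observes $y_t=y_t(x_t)\in[0,1]^{m+1}$. Coordinate $0$ is the reward, and coordinates $1,\dots,m$ are consumptions. The action $0$ skips the round and has outcome zero.

**Assumption III.1 (Linear outcomes).** The pairs $(X_t,(y_t(x))_{x\in X_t})$ are i.i.d. with an unknown law. For $j=0,\dots,m$,
$$\mathbb E[y_{t,j}(x)\mid X_t]=\mu_j(x):=\langle\theta_j,x\rangle,\qquad\|\theta_j\|_2\le S,$$
where $S\ge1$ is known.

### B. Regret Formulation

A learner must satisfy $\sum_ty_{t,j}\le B$ almost surely for all $j\in[m]$, where $1\le B\le T$. A static policy $\pi$ maps $X$ to a distribution on $X\cup\{0\}$. Define
$$\mathrm{OPT}=\sup_\pi\big\{T\,\mathbb E_\pi\mu_0(x):\ T\,\mathbb E_\pi\mu_j(x)\le B\ \ \forall j\in[m]\big\},$$
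$$\operatorname{Regret}(T)=\mathrm{OPT}-\mathbb E\sum_{t=1}^T y_{t,0}.$$
This is the benchmark of [3]. It dominates every feasible adaptive policy that knows the instance [3, Lemma 1].

## IV. The SWP Algorithm

Each round has three steps: assign the round to a block, maximize a priced index, and update the weights and prices.

Fix a variance floor $\zeta\in(0,B/T]$ and a number $\Gamma\ge1$ such that
$$\log\det\Big(I+\frac{S^2}{\zeta}\sum_{s=1}^Tz_sz_s^\top\Big)\le\Gamma\tag{3}$$
for all possible features $z_1,\dots,z_T$. The default choice is $\zeta=1/T$ and $\Gamma=d\log(1+S^2T^2)$. Set
$$L=\lfloor\log_2T\rfloor+1,\quad H=1+\log(mT^3),\quad\kappa=12L^3H,\quad\beta=3\sqrt{\log(12mAT^4)},$$
$$D=2\kappa^2\beta^2LH\Gamma,\quad\varepsilon=\sqrt{D/B},\quad\eta=1/\sqrt B,\quad\rho=(1-12\varepsilon)B/T.$$
With the default choice, $D=\widetilde O(d\log A)$ for $A\ge2$.

> **Algorithm 1: SWP**
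>
> If $\varepsilon>1/12$, skip every round. Otherwise set $\lambda_{1,j}=1/(mT)$ for $j\in[m]$, and set $\lambda_{t,0}=1$ for all $t$. For $t=1,\dots,T$:
>
> 1. **Stopping:** if some total consumption exceeds $B-1$, skip all remaining rounds.
> 2. **Assignment:** draw $\ell_t$ uniformly from $\{0,\dots,L-1\}$. Assign round $t$ to the level-$\ell_t$ block $J_t$ containing it.
> 3. **Planning:** choose $x_t\in X_t\cup\{0\}$ to maximize $\widetilde r_t(x)-\sum_{j=1}^m\lambda_{t,j}\widetilde c_{t,j}(x)$, using (7) and a fixed tie-breaking rule.
> 4. **Weighting:** compute $w_{t,j}$ by (5) and update the matrices of $J_t$. Seal $y_t$ until $J_t$ ends.
> 5. **Pricing:** set $\lambda_{t+1,j}=\lambda_{t,j}\big(1+\eta(\widetilde c_{t,j}(x_t)-\rho)\big)$ for $j\in[m]$.

### A. Why Seal the Observations?

A resource needs better estimates when its price rises, and different prices rise at different times. Restarting all estimators at each such time would cost a power of $m$. Restarting them separately would leak noise between estimators, because the coordinates of $y_t$ may be correlated. SWP instead collects data at all time scales in parallel and uses each outcome at only one scale.

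The *blocks* of level $\ell\in\{0,\dots,L-1\}$ are the nonempty sets $\{(i-1)2^\ell+1,\dots,i2^\ell\}\cap[T]$. Blocks of different levels are regarded as distinct. There are at most $2T+L\le3T$ blocks. Each round lies in $L$ blocks and is assigned to one of them.

### B. Estimator and Confidence Intervals

For a block $J$ and a coordinate $j\in\{0,\dots,m\}$, define
$$\Sigma^t_{J,j}=S^{-2}I+\sum_{s<t:\,J_s=J}w_{s,j}x_sx_s^\top,\qquad\psi^t_{J,j}(x)=\min\{1,\beta\|x\|_{(\Sigma^t_{J,j})^{-1}}\}.$$
We omit the superscript for the final values. When $J$ ends, compute
$$\widehat\theta_{J,j}=\Sigma_{J,j}^{-1}\sum_{s:\,J_s=J}w_{s,j}x_sy_{s,j}.$$

For $t\ge2$, the binary expansion of $t-1$ partitions $[t-1]$ into at most $L$ finished blocks. Let $K=K(t,j)$ be one of these blocks with the largest price mass $\sum_{s\in K}\lambda_{s,j}$. The prediction and its radius are
$$f_{t,j}(x)=\operatorname{clip}_{[0,1]}\langle\widehat\theta_{K,j},x\rangle,\qquad e_{t,j}(x)=\psi_{K,j}(x).\tag{4}$$
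For $t=1$, set $f_{1,j}=0$ and $e_{1,j}(x)=\mathbf 1\{x\ne0\}$. The regression weight is
$$w_{t,j}=\frac1{v_{t,j}+\beta u_{t,j}},\qquad v_{t,j}=\zeta+f_{t,j}(x_t)+e_{t,j}(x_t),\qquad u_{t,j}=\|x_t\|_{(\Sigma^t_{J_t,j})^{-1}}.\tag{5}$$
Here $v_{t,j}$ is an upper estimate of the variance. The second term in the denominator enforces the influence cap $w_{t,j}u_{t,j}\le1/\beta$.

### C. Pessimistic Planning with a Price-Share Bonus

Let $Q_{t,j}=\sum_{s\le t}\lambda_{s,j}$. For a block $J\ni t$, define its share of the accumulated price, and the resulting bonus, by
$$\omega^t_{J,j}=\frac{\sum_{s\in J,\,s\le t}\lambda_{s,j}}{Q_{t,j}},\qquad b_{t,j}(x)=\kappa\,\omega^t_{J_t,j}\,\psi^t_{J_t,j}(x).\tag{6}$$
The indices are
$$\widetilde r_t=f_{t,0}-2e_{t,0}+b_{t,0},\qquad\widetilde c_{t,j}=f_{t,j}+2e_{t,j}-b_{t,j}.\tag{7}$$
All indices vanish at $x=0$. One copy of the radius makes the estimate pessimistic. The second pays for overestimating the variance in (5). With rank-one updates, the amortized cost is $O(m(Ad^2+\log T))$ arithmetic operations per round.

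## V. Regret Analysis

The five lemmas below assume $\varepsilon\le1/12$. They concern the *unstopped run*, in which Step 1 is omitted. The actual run agrees with it until stopping is triggered. Let $\mathcal F_t$ denote the history of the unstopped run through round $t$. Proofs are in Appendix I.

**Lemma V.1 (Price bounds).** On every path, prices are positive and satisfy $\lambda_{t+1,j}\le2\lambda_{t,j}$. Also, $\sum_{j=1}^m\lambda_{t,j}\le T$ for $t\le T+1$, and
$$\log\frac{Q_{T,j}}{Q_{1,j}}\le H-1\quad(0\le j\le m),\qquad\sum_{t=1}^T\sum_{j=1}^m\lambda_{t,j}(\widetilde c_{t,j}(x_t)-\rho)\ge-1.$$

**Lemma V.2 (Sealed confidence intervals).** There is an event $\mathcal E$ of probability at least $1-T^{-2}$ on which $|f_{t,j}(x)-\mu_j(x)|\le e_{t,j}(x)$ for all $t$, $j$ and $x\in X_t\cup\{0\}$.

The multiplier $\beta$ in these intervals does not depend on $d$. The indices are not pointwise optimistic, and the next lemma replaces that property.

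**Lemma V.3 (The bonus repays pessimism).** Suppose $x_1^\star,\dots,x_T^\star$ have a common law and each $x_t^\star$ is independent of $(\mathcal F_{t-1},\ell_t)$. Then, for every $j\in\{0,\dots,m\}$,
$$\mathbb E\sum_{t=1}^T\lambda_{t,j}\big(b_{t,j}(x_t^\star)-3e_{t,j}(x_t^\star)\big)\ge-3\lambda_{1,j}.$$

It remains to bound the bonuses of the actions played. Define
$$M_j=\sum_t\mu_j(x_t),\qquad E_j=\sum_te_{t,j}(x_t),\qquad W_j=\sum_tb_{t,j}(x_t).$$

**Lemma V.4 (Mass-weighted width sum).** On $\mathcal E$, for every $j\in\{0,\dots,m\}$,
$$W_j\le\sqrt{D(\zeta T+M_j+2E_j)}+D.$$

This is the counterpart of the envelope-weighted sum in [1]. The total mass of a coordinate takes the place of the number of rounds.

**Lemma V.5 (Budget feasibility).** With probability at least $1-2T^{-2}$, we have $\sum_ty_{t,j}\le B-1$ for all $j\in[m]$.

**Theorem V.6 (Regret of SWP).** Under Assumption III.1, SWP never exceeds a budget and satisfies
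$$\operatorname{Regret}(T)\le12\,\mathrm{OPT}\sqrt{D/B}+\sqrt{D(\mathrm{OPT}+\zeta T)}+2D.\tag{8}$$
With the default $\zeta$ and $\Gamma$, for which $D=\widetilde O(d\log A)$,
$$\operatorname{Regret}(T)\le\min\Big\{\mathrm{OPT},\ 4\sqrt{D\,\mathrm{OPT}}+12\,\mathrm{OPT}\sqrt{D/B}\Big\}.\tag{9}$$

In particular, SWP earns $(1-\delta)\mathrm{OPT}$ in expectation once $\min\{B,\mathrm{OPT}\}\ge256D/\delta^2$.

## VI. A Matching Lower Bound

**Theorem VI.1 (Lower bound).** Let $d\ge2$, $2\le A\le2^d$, $m\ge1$, $1\le B\le T$ and $0<V\le T/2$. For every learner, there is an instance satisfying Assumption III.1 with $S=\sqrt d$ and $\mathrm{OPT}=V$ on which
$$\operatorname{Regret}(T)\ge\frac1{200}\min\Big\{V,\ \sqrt{Vd\log_2A}+V\sqrt{(d\log_2A)/B}\Big\}.$$

The proof is in Appendix II. It applies even if the learner knows $V$ and the context distribution. Together, Theorems V.6 and VI.1 answer the question of [5] for this model. The rate $(\mathrm{OPT}/B)\sqrt T$ is not optimal for small budgets, and learning does not require $B\gtrsim\sqrt T$.

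## VII. Extension to Kernel Models

Let the features and parameters lie in a separable Hilbert space, with the same norm bounds. The dimension enters the upper bound only through (3), so the analysis applies with determinants evaluated through Gram matrices.

**Corollary VII.1 (Kernel regret).** Take $\zeta=B/T$ and any $\Gamma\ge1$ satisfying (3). Then
$$\operatorname{Regret}(T)\le13\Big(1+\frac{\mathrm{OPT}}B\Big)\sqrt{DB},\qquad D=\widetilde O(\Gamma\log A).$$

For $B=\Theta(T)$ and $S=O(1)$, one can take $\Gamma$ of the order of the maximum information gain $\gamma_T$. The regret is then $\widetilde O(\sqrt{\gamma_TT\log A})$, the order known for finite-action kernel bandits without constraints [25].

## VIII. Conclusion

We have determined the minimax expected regret of finite-action linear contextual bandits with knapsacks at every budget, up to logarithmic factors. Mass-weighted width sums remove the polynomial dependence on the horizon. Sealed blocks preserve the finite-action dimension dependence under adaptive prices. The analysis uses i.i.d. contexts, nonnegative consumption and a skip action. Its constants and logarithmic factors are large and have not been optimized.

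## Appendix I: Proofs of the Upper Bounds

Put $R=\kappa+3$. The parameter definitions give
$$D\ge\max\{R^2,\ H^2,\ 2(R+8)\}.$$
Hence $\eta R\le\varepsilon$ and $H/\eta\le\varepsilon B$. We suppress $j$ when it is fixed.

### A. Proof of Lemma V.1

If prices are positive through round $t$, the shares in (6) lie in $[0,1]$. Then $|\widetilde r_t|\le R$ and $|\widetilde c_{t,j}-\rho|\le R$. Each update factor therefore lies in $[1/2,3/2]$. Positivity and the growth bound follow by induction.

Let $p_t=\sum_{j=1}^m\lambda_{t,j}$. Comparing $x_t$ with the skip action gives $\sum_{j=1}^m\lambda_{t,j}\widetilde c_{t,j}(x_t)\le\widetilde r_t(x_t)$. Since $\rho\ge0$,
$$p_{t+1}-p_t=\eta\sum_{j=1}^m\lambda_{t,j}(\widetilde c_{t,j}(x_t)-\rho)\le\eta R\le\tfrac12.$$
As $p_1=1/T\le1/2$, we obtain $p_t\le T$ for $t\le T+1$. Thus $Q_{T,j}/Q_{1,j}\le mT^3$ for $j\ge1$, while this ratio equals $T$ for $j=0$. Summing the displayed identity shows that the double sum in the lemma is at least $-p_1/\eta=-\sqrt B/T\ge-1$. ∎

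### B. Proof of Lemma V.2

*Conditional independence.* Fix a block $J$. Let $\mathcal G_J$ be generated by all contexts, all levels, and the outcome tables $y_s(\cdot)$ of all rounds not assigned to $J$.

Until $J$ ends, the unstopped algorithm reads no outcome assigned to $J$. In particular, prices are updated from indices and not from observed consumption. All actions and weights through the last round of $J$ are therefore $\mathcal G_J$-measurable.

Given the contexts and levels, the outcome tables are independent across rounds. Consequently, given $\mathcal G_J$, the variables $y_{s,j}$ with $J_s=J$ are independent with means $\mu_j(x_s)$. They lie in $[0,1]$, so their variances are at most $\mu_j(x_s)$.

*One direction.* Fix $j$ and write $\Sigma=\Sigma_{J,j}$. Work on the $\mathcal G_J$-measurable event
$$\mathcal V_{J,j}=\{w_s\mu(x_s)\le1\text{ whenever }J_s=J\}.$$
For a nonzero $x\in\bigcup_tX_t$, put $z=x/\|x\|_{\Sigma^{-1}}$. Then
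$$\langle\widehat\theta_J-\theta,z\rangle=-S^{-2}z^\top\Sigma^{-1}\theta+\sum_{s:\,J_s=J}a_s(y_s-\mu(x_s)),\qquad a_s=w_sz^\top\Sigma^{-1}x_s.$$
The first term has magnitude at most $S^{-2}\|\theta\|_{\Sigma^{-1}}\le1\le\beta/3$. Because $\Sigma\succeq\Sigma^s_J$, the influence cap gives $|a_s|\le w_su_s\le1/\beta$. Moreover,
$$\sum_sa_s^2\mu(x_s)\le z^\top\Sigma^{-1}\Big(\sum_sw_sx_sx_s^\top\Big)\Sigma^{-1}z\le1.$$
Apply (2) with $\gamma=\beta/3$. Except with conditional probability $2/(12mAT^4)$,
$$|\langle\widehat\theta_J-\theta,x\rangle|\le\beta\|x\|_{\Sigma^{-1}}.\tag{10}$$

*Union bound and induction.* There are at most $3T\cdot2m\cdot AT$ triples $(J,j,x)$. Hence, on an event $\mathcal E$ of probability at least $1-T^{-2}$, inequality (10) holds for every triple for which $\mathcal V_{J,j}$ holds.

On $\mathcal E$, we prove the lemma by induction on $t$. The case $t=1$ is immediate. Validity before round $t$ gives $v_{s,j}\ge\mu_j(x_s)$ for all $s<t$. Thus $\mathcal V_{K(t,j),j}$ holds, and (10) applies to $K(t,j)$. Since $\mu_j(x)\in[0,1]$, clipping does not increase the error and keeps it at most one. This proves validity in round $t$. ∎

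### C. Proof of Lemma V.3

Fix $j$. For a possibly random function $g$, let $\langle g\rangle$ be its pathwise integral against the common law of the $x_t^\star$. Define
$$G=\sum_J\langle\psi_J\rangle\sum_{s\in J}\lambda_s\omega_J^s,$$
where $J$ ranges over the blocks of all levels. Every term is nonnegative.

*Gain from the bonus.* The quantities $\lambda_t$, $e_t$, $\omega_J^t$ and $\psi_J^t$ are $\mathcal F_{t-1}$-measurable. Also, $\psi^t_J\ge\psi_J$ pointwise. Averaging over $\ell_t$ and $x_t^\star$ gives
$$\sum_t\mathbb E[\lambda_tb_t(x_t^\star)\mid\mathcal F_{t-1}]=\frac\kappa L\sum_t\sum_{J\ni t}\lambda_t\omega^t_J\langle\psi^t_J\rangle\ge12L^2H\,G.\tag{11}$$

*Loss from pessimism.* Let $t\ge2$, $K=K(t,j)$ and $P=\sum_{s\in K}\lambda_s$. The choice of $K$ gives $P\ge Q_{t-1}/L$. Since $K\subseteq[t-1]$,
$$\sum_{s\in K}\lambda_s\omega^s_K\ge\frac1{Q_{t-1}}\sum_{\substack{r,s\in K\\ r\le s}}\lambda_r\lambda_s\ge\frac{P^2}{2Q_{t-1}}\ge\frac{Q_{t-1}}{2L^2}.$$
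Keeping only the term of $G$ indexed by $K$ yields
$$\langle e_t\rangle=\langle\psi_K\rangle\le2L^2G/Q_{t-1}.$$

By Lemma V.1, $\lambda_t/Q_{t-1}\le2$. Using $u\le2\log(1+u)$ on $[0,2]$,
$$\sum_{t\ge2}\frac{\lambda_t}{Q_{t-1}}\le2\log\frac{Q_T}{Q_1}\le2H.$$
Therefore
$$3\sum_t\mathbb E[\lambda_te_t(x_t^\star)\mid\mathcal F_{t-1}]=3\sum_t\lambda_t\langle e_t\rangle\le3\lambda_1+12L^2H\,G.$$
Subtract this inequality from (11) and take expectations. ∎

### D. Proof of Lemma V.4

*One round.* Fix $j$ and put $q_t=\min\{1,w_tu_t^2\}$. We claim that
$$\min\{1,\beta u_t\}\le\beta\sqrt{v_tq_t}+\beta^2q_t.\tag{12}$$
If $q_t=1$, this follows from $\beta\ge1$. Otherwise (5) gives $u_t^2=q_tv_t+\beta q_tu_t$, and hence $u_t\le\sqrt{q_tv_t}+\beta q_t$.

*Total share.* For $J=\{a,\dots,a'\}$, and with $Q_0=0$,
$$\omega_J^t\le\overline\omega_J:=1-Q_{a-1}/Q_{a'}.$$
The first block of each level has $\overline\omega_J=1$. Every later block has $\overline\omega_J\le\log(Q_{a'}/Q_{a-1})$. Telescoping within each level and applying Lemma V.1 gives $\sum_J\overline\omega_J\le LH$.

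Since $w_t\le1/\zeta$, inequalities (1) and (3) give $\sum_{t:\,J_t=J}q_t\le2\Gamma$ for every block. Writing $\omega_t=\omega^t_{J_t}\le1$, we obtain
$$\sum_t\omega_t^2q_t\le\sum_t\omega_tq_t\le2LH\Gamma.$$

*Weighted Cauchy–Schwarz.* By (12),
$$W_j\le\kappa\beta\sqrt{\sum_tv_t}\,\sqrt{2LH\Gamma}+2\kappa\beta^2LH\Gamma\le\sqrt{D\sum_tv_t}+D.$$
On $\mathcal E$, we have $v_t\le\zeta+\mu(x_t)+2e_t(x_t)$. Summing over $t$ completes the proof. ∎

### E. Proof of Lemma V.5

*Mean consumption.* Work on $\mathcal E$, fix $j\in[m]$, and put $U=M_j+E_j$. Combine Lemma V.4 with $\zeta T\le B$ and $D=\varepsilon^2B$ to get
$$W_j\le\varepsilon\sqrt{B(B+2U)}+\varepsilon^2B\le\varepsilon U+2\varepsilon B.\tag{13}$$

Let $g_t=\mu(x_t)+e_t(x_t)-b_t(x_t)-\rho$. Then $\widetilde c_t(x_t)-\rho\ge g_t$ and $|g_t|\le R$. In particular,
$$g_t^2\le R\big(\mu(x_t)+e_t(x_t)+b_t(x_t)+\rho\big).$$
Lemma V.1 and the inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ give
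$$\varepsilon B\ge\frac H\eta\ge\frac1\eta\log\frac{\lambda_{T+1}}{\lambda_1}\ge\sum_t(g_t-\eta g_t^2)\ge(1-\varepsilon)U-(1+\varepsilon)(W_j+\rho T).$$
Substituting (13) and $\rho T=(1-12\varepsilon)B$ yields
$$(1-3\varepsilon)U\le(1+\varepsilon)\rho T+4\varepsilon B\le(1-7\varepsilon)B.$$
Hence $M_j\le U\le(1-4\varepsilon)B$.

*Realized consumption.* We no longer restrict to $\mathcal E$. Given $\mathcal F_{t-1}$, $X_t$ and $\ell_t$, convexity bounds the mean of $\exp(\varepsilon y_{t,j})$ by $\exp((\varepsilon+\varepsilon^2)\mu_j(x_t))$. Apply Markov's inequality to the resulting supermartingale. Except with probability $\exp(-D)$,
$$\sum_ty_{t,j}\le(1+\varepsilon)M_j+D/\varepsilon.$$
On $\mathcal E$, the right side is at most $B-2\varepsilon B$, which is at most $B-1$ because $\varepsilon B=\sqrt{DB}\ge1$. Finally, $m\exp(-D)\le m\exp(-H)\le T^{-2}$, so a union bound proves the lemma. ∎

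### F. Proof of Theorem V.6

Step 1 enforces the budgets, since a round consumes at most one unit of each resource. If $\varepsilon>1/12$, both regret bounds follow from $\operatorname{Regret}(T)\le\mathrm{OPT}$. Assume from now on that $\varepsilon\le1/12$.

*Comparison with a static policy.* Fix a feasible policy $\pi$. Using fresh randomness, draw $x_t^\star$ from $\pi(X_t)$ with probability $1-12\varepsilon$, and set $x_t^\star=0$ otherwise. Then $\mathbb E\mu_j(x_t^\star)\le\rho$ for $j\in[m]$, and Lemma V.3 applies. Define
$$\mathcal L_t(x)=\widetilde r_t(x)-\sum_{j=1}^m\lambda_{t,j}(\widetilde c_{t,j}(x)-\rho).$$
The action $x_t$ maximizes $\mathcal L_t$. On $X_t\cup\{0\}$, we always have $|f_{t,j}-\mu_j|\le e_{t,j}+\mathbf 1_{\mathcal E^c}$. Hence
$$\begin{aligned}\mathcal L_t(x_t)\ge{}&\mu_0(x_t^\star)-\sum_{j=1}^m\lambda_{t,j}(\mu_j(x_t^\star)-\rho)\\&+\sum_{j=0}^m\lambda_{t,j}\big(b_{t,j}(x_t^\star)-3e_{t,j}(x_t^\star)\big)-(1+T)\mathbf 1_{\mathcal E^c}.\end{aligned}$$

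Sum over $t$ and take expectations. The subtracted price term has nonpositive mean, because $\lambda_t$ is independent of $x_t^\star$. By Lemma V.3, the bonus and radius terms contribute at least $-3(1+1/T)\ge-9/2$. By Lemma V.2, the last term contributes at least $-3/2$. Add the last inequality of Lemma V.1 and take the supremum over $\pi$ to obtain
$$\mathbb E\sum_t\widetilde r_t(x_t)\ge(1-12\varepsilon)\mathrm{OPT}-7.\tag{14}$$

*From indices to rewards.* On $\mathcal E$, Lemma V.4 and $\sqrt{2DE_0}\le E_0+D/2$ give
$$\sum_t\widetilde r_t(x_t)\le M_0-E_0+W_0\le M_0+\sqrt{D(\zeta T+M_0)}+\tfrac32D.$$
Off $\mathcal E$, the left side is at most $RT$. Let $\overline M=\mathbb EM_0$. Jensen's inequality and (14) imply
$$(1-12\varepsilon)\mathrm{OPT}-7\le\overline M+\sqrt{D(\zeta T+\overline M)}+\tfrac32D+R.$$
It follows that
$$\mathrm{OPT}-\overline M\le12\varepsilon\,\mathrm{OPT}+\sqrt{D(\zeta T+\mathrm{OPT})}+\tfrac32D+R+7.$$
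Indeed, if $\overline M\le\mathrm{OPT}$ we substitute this bound under the square root, and otherwise the inequality is trivial.

*Stopping.* By Lemma V.5, the actual and unstopped runs differ with probability at most $2T^{-2}$. This costs at most $2/T\le1$ in expected reward. Since $R+8\le D/2$, inequality (8) follows.

Now let $\zeta=1/T$. If $\mathrm{OPT}\ge D$, the last two terms of (8) total at most $4\sqrt{D\,\mathrm{OPT}}$. Otherwise $\operatorname{Regret}(T)\le\mathrm{OPT}\le\sqrt{D\,\mathrm{OPT}}$. This proves (9). ∎

### G. Proof of Corollary VII.1

The preceding proofs use only inner products, together with (1) on the finite-dimensional span of the played features. Thus (8) holds in a Hilbert space.

If $B\ge144D$, substitute $\zeta T=B$ in (8) and use
$$\sqrt{D(\mathrm{OPT}+B)}\le(1+\mathrm{OPT}/B)\sqrt{DB},\qquad2D\le\sqrt{DB}.$$
If $B<144D$, use $\operatorname{Regret}(T)\le\mathrm{OPT}\le12(\mathrm{OPT}/B)\sqrt{DB}$. ∎

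## Appendix II: Proof of Theorem VI.1

We apply Assouad's method to a product of hypercubes, in the style of linear bandit lower bounds [24].

*Features.* Put
$$k=\min\{d-1,\lfloor\log_2A\rfloor\},\quad n=\Big\lfloor\frac{d-1}k\Big\rfloor,\quad N=\min\{V,B\},\quad\gamma=\min\Big\{\frac12,\sqrt{\frac{nk^2}{16N}}\Big\}.$$
Then $k\ge\frac12\log_2A$ and $nk\ge d/4$.

The context $i$ is uniform on $[n]$, and its actions are $a\in\{\pm1\}^k$. The feature $x(i,a)$ has first coordinate $1/\sqrt2$. It equals $a/\sqrt{2k}$ on the $i$th subsequent group of $k$ coordinates and is zero elsewhere.

For $\sigma\in\{\pm1\}^{n\times k}$, let $h(i,a)$ be the fraction of coordinates in which $a$ and $\sigma_i$ differ. The function $h$ is linear in $x(i,a)$, with parameter $(1,-\sigma/\sqrt k,0)/\sqrt2$ of norm at most $\sqrt{d/2}$. The constant function $1$ has a parameter of norm $\sqrt2$.

*Instances.* We use one of two families, each indexed by $\sigma$.

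- If $V\le2B$, put $q=V/T$. Nothing is consumed, and the reward is Bernoulli with mean $q(1-\gamma h)$.
- If $V>2B$, put $q=B/T$. Every non-skip action earns exactly $V/T$. Its consumption of resource 1 is Bernoulli with mean $q(1+\gamma h)$, and it consumes nothing else.

In both families, the parameter norms are at most $\sqrt d$, and always playing $\sigma_i$ shows that $\mathrm{OPT}=V$. All Bernoulli means lie in $[q/2,1/2]$, and $qT\le2N$.

*Testing.* Let $\sigma$ and $\sigma'$ differ only in entry $(i,l)$. Their outcome laws differ only in context $i$, where the means differ by $q\gamma/k$. The Bernoulli divergence satisfies $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. By the chain rule, the divergence between the two laws of the history is at most
$$\frac Tn\cdot\frac{4q\gamma^2}{k^2}\le\frac{8N\gamma^2}{nk^2}\le\frac12.$$
Pinsker's inequality bounds their total variation distance by $1/2$.

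Say that the learner errs on coordinate $l$ if it skips or chooses the wrong sign there. Condition on context $i$ in round $t$, an event independent of the earlier history. The error probabilities under $\sigma$ and $\sigma'$ then sum to at least $1/2$.

Let $h_t$ be the fraction of erring coordinates in round $t$, so that $h_t=1$ for a skip. Averaging over $i$, $l$ and $\sigma$ shows that some $\sigma$ satisfies
$$\mathbb E\sum_th_t\ge T/4.$$

*Regret.* In the first family, the regret is at least $q\gamma\,\mathbb E\sum_th_t\ge V\gamma/4$.

In the second family, let $s$ be the expected number of skips, and let $g$ be the expected sum of $h_t$ over the other rounds. The budget gives $q(T-s+\gamma g)\le qT$, so $s\ge\gamma g$. Hence $2s\ge\gamma(s+g)\ge\gamma T/4$, and the regret is $Vs/T\ge V\gamma/8$.

Finally, write $\Delta=d\log_2A$. Since $nk^2\ge\Delta/8$,
$$\gamma\ge\frac1{12}\min\Big\{1,\sqrt{\frac\Delta N}\Big\},\qquad V\sqrt{\frac\Delta N}\ge\frac12\Big(\sqrt{\Delta V}+V\sqrt{\frac\Delta B}\Big).$$
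Combining these inequalities with $\operatorname{Regret}(T)\ge V\gamma/8$ proves the theorem. ∎
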